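# Learning Nonlinear Dynamics at the Square Root of Entropy Production

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online $k$-step prediction of an unknown, partially observed, nonlinear stochastic system, in competition with all linear observers. We show that the cost of not knowing the system is governed by the total entropy $\Sigma$ that it produces. A polynomial-time algorithm based on spectral filtering has regret $\widetilde O(k(1+\sqrt\Sigma))$ over $T$ rounds, and every algorithm has worst-case regret $\Omega(\min\{T,k\sqrt\Sigma\})$. The upper bound is independent of the size of the state space, the mixing time, and the dimension and eigenvalues of the observer. In particular, the one-step regret is polylogarithmic for every reversible system at equilibrium, and $\widetilde O(\sqrt T)$ for every steady state with a finite entropy production rate. The main technical tool is a decomposition of any observed Markov process into a few analytic pulses and a remainder whose spectrum is analytic and invertible in a sector.

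## 1 Introduction

A forecaster who watches a physical system usually sees a few noisy coordinates of a very large state. A standard model is

$$dX_s=F(X_s)\,ds+\sqrt{2\varepsilon}\,d\mathsf W_s,\qquad y_t=g(X_t)+\text{noise},\tag{1.1}$$

or, more generally, a continuous-time Markov process read through a sensor. Neither the dynamics nor the sensor is known. The task is to predict each observation $k$ steps before it arrives.

Identifying such a system from a short trajectory is generally impossible. Dogariu, Brahmbhatt and Hazan (2025) proposed to compete instead with its best linear observer, of arbitrary dimension, by applying spectral filters to past observations. Their nonlinear theorem concerns one-step prediction of deterministic nonexpansive maps. Its bound depends on a spectral gap and on a pole-placement condition number $Q_\star$.

They also argued that detailed balance should make physical systems easy to learn, and supported this with experiments on Langevin dynamics. Their theorem does not cover such systems. They left the removal of the spectral gap and the extension to many steps as future work.

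**Irreversibility as a measure of complexity.** We ask which physical property makes a system learnable. The usual measure of departure from detailed balance is entropy production. We prove that its square root is the minimax regret against linear observers, up to logarithmic factors.

**Our contributions.**

1. **A universal guarantee.** Spectral filtering with restarts has regret $\widetilde O(k(1+\sqrt\Sigma))$ from any initial distribution (Theorem 4.1). It does not need to know $\Sigma$. No Lipschitz, observability, mixing or spectral condition is imposed.
2. **A matching lower bound.** The joint dependence on $k$ and $\Sigma$ is optimal, even for steady states with a binary sensor (Theorem 4.2).
3. **Consequences for physical systems.** Reversible processes on general state spaces are learnable with polylogarithmic regret at equilibrium. Every smooth vector field on a torus, chaotic or not, is learnable in steady state once noise is added as in (1.1) (Corollary 4.3 and Example 4.4).
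4. **A structure theorem.** For every $K\ge1$, removing about $\Sigma/K^2$ random pulses from the signal leaves a process whose optimal linear filter is spanned by $\widetilde O(K)$ spectral filters. The removal increases the power at no frequency, apart from a negligible regularization term.

## 2 Related Work

### 2.1 Methods for Learning in Nonlinear Systems

**Spectral filtering over observations.** The benchmark of high-dimensional linear observers, and the use of spectral filters to match it, come from Dogariu et al. (2025). Galanti et al. (2026) build on this method to obtain state-space models, with a rate that again depends on $Q_\star$. We replace pole placement by a probabilistic decomposition.

**Stochastic thermodynamics.** Entropy production limits the precision of currents (Barato and Seifert, 2015), and has been linked to the coherence of oscillations (Oberreiter et al., 2022). The closest result to ours is due to Dechant (2023). He bounds the height of a stationary power spectrum by entropy production, using a variational formula related to our matrix $M(z)$. Height alone does not control the complexity of the optimal filter. We need analytic continuation and the absence of zeros, and we remove pulses to obtain them.

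The Cauchy–Schwarz step in Lemma A.4 is standard in this field (Shiraishi et al., 2016). Its conclusion is a form of the sector condition of Varadhan (1995). We know of no earlier characterization of prediction regret by the entropy production of the source.

### 2.2 Methods for Learning in Linear Systems

Spectral filtering is due to Hazan, Singh and Zhang (2017). The closest learning result is that of Rashidinejad, Jiao and Russell (2020). They obtain polylogarithmic regret against the Kalman filter of a linear Gaussian system, assuming that its closed-loop matrix is diagonalizable with real eigenvalues.

Recent work treats asymmetric systems (Marsden and Hazan, 2026), systems with few exceptional modes (Ran-Milo et al., 2026), and competition with stabilizing Luenberger predictors (Pai and Zheng, 2026). These results assume linear dynamics. We allow nonlinear dynamics and derive the structure of a good filter from the entropy production.

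## 3 Setting

**Assumption 3.1 (Markov data generator).**

- (i) $(X_s)_{s\ge0}$ is a time-homogeneous continuous-time Markov chain on a finite set, with arbitrary rates $q(x,x')$ and arbitrary initial law.
- (ii) For $t=0,\dots,T-1$, the observation $y_t$ is taken at time $t+U$, where $U$ is uniform on $(0,1)$ and independent of $X$.
- (iii) Given $X$ and $U$, the observations are independent, with $y_t\sim\mathsf O(\cdot\mid X_{t+U})$. The sensor $\mathsf O$ is any kernel supported on the unit ball of $\mathbb R^d$.

Condition (ii) says that the sampling clock is not synchronized with the preparation of the system. For a stationary process it does not affect the law of the observations. Our bounds do not depend on the number of states, which lets us pass to general state spaces in Corollary 4.3.

**Definition 3.2 (Entropy production; Schnakenberg, 1976).** Let $\mu_s$ be the law of $X_s$, and let $j_s(x,x')=\mu_s(x)q(x,x')$. Summing over unordered pairs of distinct states, define

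$$\sigma_s=\sum_{\{x,x'\}}\big(j_s(x,x')-j_s(x',x)\big)\log\frac{j_s(x,x')}{j_s(x',x)},\qquad \Sigma=\int_0^T\sigma_s\,ds.$$

Under detailed balance with respect to a law $\varrho$, this equals $\mathrm{KL}(\mu_0\|\varrho)-\mathrm{KL}(\mu_T\|\varrho)$.

A $k$-step algorithm, where $1\le k\le T$, computes $\hat y_t$ from $y_0,\dots,y_{t-k}$. We write observations as row vectors.

**Definition 3.3 (Linear observer).** A linear observer with gain at most $B\ge1$ predicts

$$y_t^{\rm obs}=b_t(X_0,U)+\sum_{j=0}^{t-k}y_{t-k-j}W_j,\qquad \sum_j\|W_j\|\le B.$$

The real matrices $W_j$ and the functions $b_t$ may be chosen with full knowledge of the system. The regret against the observer is

$$\mathrm{Regret}=\mathbb E\sum_{t<T}|\hat y_t-y_t|^2-\mathbb E\sum_{t<T}|y_t^{\rm obs}-y_t|^2.$$

This includes the $k$-step predictions of Luenberger observers of any dimension and spectrum, even when they are initialized from the true hidden state. The parameter $B$ bounds only the impulse response.

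### 3.1 Notation

Set $N=2dBT$ and $\ell=\log N$, with $T\ge2$. All implicit constants are absolute. We write $\mathrm{poly}$ for a quantity bounded by an absolute power of $N$, and $\widetilde O$ hides powers of $\ell$. In informal statements $d$ is fixed.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For $H\succeq0$ let $\|p\|_H^2=\operatorname{tr}(p^*Hp)$. For a square matrix let $\operatorname{Re}M=(M+M^*)/2$.

## 4 Algorithm and Main Result

Let $\phi_1^n,\dots,\phi_n^n$ be orthonormal eigenvectors, in order of decreasing eigenvalue, of the Hankel matrix

$$(Z_n)_{ij}=\int_0^1(1-\alpha)^2\alpha^{i+j}\,d\alpha,\qquad 0\le i,j<n.$$

These are the filters of Hazan et al. (2017). We use them both to filter past observations and as functions of time. The algorithm runs the Vovk–Azoury–Warmuth (VAW) least-squares forecaster on every interval and aggregates the results.

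> **Algorithm 1: Observation Spectral Filtering with Restarts**
>
> **Input:** $T,k,B$. Set $\lambda=N^{-C_0}$ for a large absolute constant $C_0$.
>
> Create an expert $e=(t_*,t_0,t_1,h)$ for all $0\le t_*\le t_0\le t_1<T$ and $1\le h\le T-t_*$. It is *awake* when $t_0\le t\le t_1$. With $\phi_i=\phi_i^{T-t_*}$, its features are
> $$a_t^e=\Big(\sum_{j=0}^{t-k-t_*}\phi_i(j)\,y_{t-k-j},\ \ \phi_i(t-t_0),\ \ \phi_i(t_1-t)\Big)_{i\le h}.$$
>
> Run a separate copy of the following steps on each residue class of rounds modulo $k$, starting from weights $w_e=1$.
>
> 1. Each awake expert computes its VAW prediction with regularization $\lambda$. Let $\hat y_t^e$ be the projection of this prediction onto the unit ball.
> 2. Predict the weighted average $\hat y_t$ of these projections.
> 3. When $y_t$ arrives, update these experts' forecasters and multiply each of their weights by $\exp\big((|\hat y_t-y_t|^2-|\hat y_t^e-y_t|^2)/8\big)$.

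There are at most $T^4$ experts, so the number of arithmetic operations is polynomial in $T$ and $d$.

**Theorem 4.1 (Upper bound).** Under Assumption 3.1, against every linear observer with gain at most $B$, Algorithm 1 satisfies

$$\mathrm{Regret}\le O\Big(kd\,\big(\ell^5+\ell^4\sqrt\Sigma\big)\Big).$$

**Theorem 4.2 (Lower bound).** Let $\Sigma\ge4$ and $T\ge2k$. For every randomized $k$-step algorithm there are a stationary system with entropy production at most $\Sigma$, a deterministic $\{\pm1\}$-valued sensor, and an observer with gain at most $1$, such that

$$\mathrm{Regret}\ge\Omega\big(\min\{T,k\sqrt\Sigma\}\big).$$

The regret of Algorithm 1 never exceeds $4T$. In this range of parameters, the minimax regret for fixed $d$ is therefore $\widetilde\Theta(\min\{T,k\sqrt\Sigma\})$.

**Corollary 4.3 (General state spaces).** Replace Assumption 3.1(i) by a measurable Markov process on a standard Borel space. Suppose it has an invariant probability $\varrho$ and a strongly continuous semigroup on $L^2(\varrho)$. Theorem 4.1 holds in both of the following cases.

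- (a) The process is reversible, $X_0\sim\mu_0$, and $\Sigma=\mathrm{KL}(\mu_0\|\varrho)$.
- (b) The process starts from $\varrho$, and $\Sigma=\sigma T$, where
$$\sigma=\liminf_{\eta\downarrow0}\ \eta^{-1}\,\mathrm{KL}\big(\mathrm{Law}(X_0,X_\eta)\,\|\,\mathrm{Law}(X_\eta,X_0)\big).$$

**Example 4.4 (Langevin dynamics).** Overdamped Langevin dynamics at its Gibbs measure has $\Sigma=0$. The regret is $O(kd\ell^5)$, whatever the dimension, the number of wells or the barrier heights.

Next consider (1.1) in steady state on a flat torus, with any smooth $F$. Put $v=F-\varepsilon\nabla\log\varrho$. The time-reversed process has drift $F-2v$, so Girsanov's theorem and data processing give $\sigma\le\mathbb E|v|^2/\varepsilon$. Since $\operatorname{div}(\varrho v)=0$, the field $v$ is orthogonal to $\nabla\log\varrho$ in $L^2(\varrho)$. Hence $\mathbb E|v|^2\le\mathbb E|F|^2$, and

$$\mathrm{Regret}\le\widetilde O\Big(kd\,\big(1+\sqrt{T\,\mathbb E|F|^2/\varepsilon}\,\big)\Big).$$

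**Remark 4.5 (Removing the gain bound).** Suppose the sensor noise has covariance at least $\eta I$ in every state. An observer's expected loss in the last round is then at least $\eta\sum_{j<T-k}\|W_j\|_F^2$. So every observer that beats the zero predictor has gain at most $T/\sqrt\eta$. With this value of $B$, Theorem 4.1 holds against all linear observers.

## 5 Proof Overview

The proof has three steps, carried out in Appendix A. We work on random epochs of exponential length. This turns squared loss into a Laplace transform computation, without requiring stationarity.

1. **Remove pulses.** Fix $K\ge1$. Mark the trajectory at random times, at a rate equal to its local irreversibility divided by $K^2$. This gives about $\Sigma/K^2$ marks. Subtract a pulse at each mark, with its shape chosen to minimize the remaining power at every frequency. Subtracting nothing is allowed, so the remainder is essentially no harder to predict linearly than the original signal.

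2. **Continue the spectrum.** The minimized spectrum has the form $g^\top D M(z)^{-1}Dg$. The marks add a positive term to $M$ that controls the irreversible part of the generator. Consequently $M$ changes by only a small relative amount when $z$ moves a distance of order $|z|/K$. The pulses, the spectrum and its optimal filter all continue analytically to a sector of angle of order $1/K$.

3. **Apply spectral filtering.** A harmonic measure estimate shows that $\widetilde O(K)$ ordinary spectral filters span the resulting complex exponentials. The learner therefore pays $\widetilde O(kK)$ between consecutive marks. Aggregation over intervals removes the need to know where the marks are.

The total is $\widetilde O\big(kK(1+\Sigma/K^2)\big)$, and we take $K\approx1+\sqrt\Sigma$. The marks and pulses appear only in the analysis.

## 6 Discussion

**Interpretation of the square root.** A biased random walk that produces entropy $\Sigma$ advances about $\Sigma$ steps, with fluctuations of order $\sqrt\Sigma$. It can therefore act as a clock with about $\sqrt\Sigma$ distinguishable ticks. Our lower bound hides one bit in each tick. Theorem 4.1 shows that no other mechanism gives a linear observer a substantially larger advantage.

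**Comparison with $Q_\star$.** Entropy production depends only on the hidden process. The same $\Sigma$ therefore serves for every sensor and every bounded nonlinear lifting of its output. Deterministic motion corresponds to infinite entropy production, so our theorem does not contain the deterministic theorem of Dogariu et al. (2025). It treats the stochastic physical systems that motivate their discussion.

**The benchmark.** Regret is measured in expectation, against observers that know the system but not its future noise. Some restriction on the comparator is necessary. Against the optimal nonlinear predictor, the regret can be $\Omega(T)$ even when $\Sigma=0$ (Proposition C.1).

## 7 Conclusions and Future Work

The cost of matching a system's best linear observer is the square root of its entropy production, and spectral filtering with restarts attains this cost. We have not optimized the logarithms, the dependence on $d$ or the running time. It remains open whether the random sampling phase can be dropped for nonstationary starts. Underdamped dynamics are also not covered: their momenta change sign under time reversal, and the rate in Corollary 4.3(b) is typically infinite.

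## Appendix A: Analysis

### A.1 Regret

The first lemma combines standard tools: sleeping experts (Freund et al., 1997), restarts for exp-concave losses (Hazan and Seshadhri, 2009), and splitting into residue classes (Weinberger and Ordentlich, 2002).

**Lemma A.1.** For every observation sequence in the unit ball, every expert $e=(t_*,t_0,t_1,h)$, and every real matrix $\Theta$ with $\|\Theta\|_F^2\le N^{C_0}$,

$$\sum_{t=t_0}^{t_1}|\hat y_t-y_t|^2\le\sum_{t=t_0}^{t_1}|a_t^e\Theta-y_t|^2+O(kdh\ell).$$

*Proof.* Fix a residue class. Let $H_t$ be $\lambda I$ plus the sum of $a^\top a$ over the expert's feature vectors $a$ in this class up to and including round $t$. The VAW bound (Azoury and Warmuth, 2001), summed over output coordinates, bounds the expert's regret by

$$\lambda\|\Theta\|_F^2+\sum_t|y_t|^2\,a_t^eH_t^{-1}(a_t^e)^\top\le1+\log\det(H_{t_1}/\lambda).$$

Bessel's inequality gives $|a_t^e|^2\le T+2$, so this is $O(dh\ell)$. Projection onto the unit ball does not increase the loss.

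The function $x\mapsto e^{-|x-y|^2/8}$ is concave on the unit ball. Hence the total weight never increases, and stays at most $T^4$. Taking the logarithm of $w_e$ bounds the regret to $e$ by $32\log T$. Now sum over the $k$ classes. ∎

The next lemma is proved in Appendix B.

**Lemma A.2 (Spectral filters cover sectors).** Let $\beta>0$ and $0<\delta\le1$. Call $\gamma\in\mathbb C$ *admissible* if $\operatorname{Re}\gamma+\beta\ge\delta|\operatorname{Im}\gamma|$. For such $\gamma$, the distance from $(e^{-\gamma j})_{0\le j<n}$ to the complex span of $\phi_1^n,\dots,\phi_h^n$ is at most

$$Cn^4e^{2\beta n}\exp\big(-c\delta h/\log(2n)\big).$$

### A.2 Reduction to One Epoch

Fix an observer. We may assume that its expected loss is finite and that $\Sigma\le T^2$, since otherwise the theorem is immediate.

**Proposition A.3.** Fix $K\ge1$ and $s\ge0$ with $n:=T-s\ge k+\ell$. Let $\zeta$ be an independent exponential variable of rate $2\ell/n$, and put $s'=\min\{T,s+\zeta\}$. The expected regret on the rounds with $t+U\in[s,s')$ is at most

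$$O\Big(kdK\ell^3\Big(1+K^{-2}\,\mathbb E\int_s^{s'}\sigma_\theta\,d\theta\Big)\Big).$$

*Proof of Theorem 4.1.* Start from $s=0$ and iterate $s\mapsto s'$ with fresh exponential variables, until $T-s<k+\ell$. These epochs are independent of the data, so Proposition A.3 applies conditionally on each starting time.

In each epoch, with conditional probability $e^{-1}$, the remaining time is multiplied by at most $1-1/(2\ell)$. This can happen at most $2\ell\log T+1$ times. The expected number of epochs is therefore $O(\ell^2)$. The rounds after the last epoch cost $O(k+\ell)$. Summing gives

$$\mathrm{Regret}\le O\big(kd\ell^3(K\ell^2+\Sigma/K)\big).$$

Take $K=1+\sqrt\Sigma/\ell$. ∎

The rest of this appendix proves Proposition A.3. Shift time so that the epoch starts at $0$. From now on $t$ is a real time, and $X_t,\mu_t,\sigma_t$ refer to the shifted process. The sampling times lie on a uniformly shifted copy $\Lambda$ of $\mathbb Z$, independent of $X$. Let $y(t)$ be the observation for $t\in\Lambda\cap[0,n]$, and zero elsewhere on $\Lambda$. Set

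$$\beta=\ell/n,\qquad\epsilon=N^{-2},\qquad\delta=1/(40K).$$

Then $1/T\le\beta\le1$ and $e^{\beta n}=N$. A time $t\in[0,n)$ belongs to the epoch with probability $e^{-2\beta t}$.

### A.3 A Sector Condition from Entropy Production

Discard unreachable states, so that $\mu_t>0$ for all $t>0$. Write $\nabla u=u(x')-u(x)$, and let $Lu(x)=\sum_{x'}q(x,x')\nabla u$ be the generator. Define

$$\bar\mu=\int_0^ne^{-2\beta t}\mu_t\,dt,\qquad f(x,x')=\bar\mu(x)q(x,x'),\qquad \nu=\mu_0+\mu_n,$$

$$\kappa(x)=\sum_{x'\ne x}\frac{(f(x,x')-f(x',x))^2}{f(x,x')+f(x',x)},\qquad p^*\mathcal Eu=\sum_{x\ne x'}f(x,x')\,\overline{\nabla p}\,\nabla u,$$

with $0/0=0$. We use the matrices

$$D=\operatorname{diag}\bar\mu,\qquad E=\mathcal E+\epsilon\operatorname{diag}\nu,\qquad V=\operatorname{diag}(\nu+\kappa/K^2),\qquad G(z)=D(zI-L).$$

The first three are real and positive definite.

**Lemma A.4.** For all complex vectors $p,u$, and all $z$ with $\operatorname{Re}z=\beta$:

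- (i) $\operatorname{tr}V\le2+K^{-2}\int_0^ne^{-2\beta t}\sigma_t\,dt$.
- (ii) $|p^*DLu|\le\big(\tfrac12\|p\|_E+K\|p\|_V\big)\|u\|_E$.
- (iii) $\|p\|_E^2\le2\operatorname{Re}\,p^*G(z)p+2\|p\|_V^2$.

*Proof.* (i) We have $f=\int_0^ne^{-2\beta t}j_t\,dt$. Cauchy–Schwarz in time gives

$$\sum_x\kappa(x)\le\int_0^ne^{-2\beta t}\sum_{\{x,x'\}}\frac{2(j_t(x,x')-j_t(x',x))^2}{j_t(x,x')+j_t(x',x)}\,dt.$$

Now use $2(a-b)^2/(a+b)\le(a-b)\log(a/b)$.

(ii) Substitute $p(x)=\frac12(p(x)+p(x'))-\frac12\nabla p$ and exchange $x$ and $x'$ in one term. This gives

$$p^*DLu=-\tfrac12p^*\mathcal Eu+\tfrac12\sum_{x\ne x'}\big(f(x,x')-f(x',x)\big)\overline{p(x)}\,\nabla u.$$

By Cauchy–Schwarz, the last sum has modulus at most

$$\Big(\sum_x\kappa(x)|p(x)|^2\Big)^{1/2}(2u^*\mathcal Eu)^{1/2}\le\sqrt2\,K\|p\|_V\|u\|_E.$$

(iii) Integrate the derivative of $e^{-2\beta t}\mu_t(|p|^2)$ over $[0,n]$, using $L|p|^2=2\operatorname{Re}(\bar pLp)+\sum_{x'}q(\cdot,x')|\nabla p|^2$. The result is

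$$2\operatorname{Re}\,p^*G(z)p=p^*\mathcal Ep+\mu_0(|p|^2)-e^{-2\beta n}\mu_n(|p|^2).$$

The claim follows because $\nu(|p|^2)\le\|p\|_V^2$ and $\epsilon\le1$. ∎

Let $g$ be the matrix whose row $g(x)$ is the mean of $\mathsf O(\cdot\mid x)$. Define

$$M(z)=G(z)E^{-1}G(2\beta-z)^\top+V,$$

$$\mathbf p(z)=M(z)^{-1}Dg,\qquad \mathbf u(z)=E^{-1}G(2\beta-z)^\top\mathbf p(z),\qquad S(z)=g^\top D\,\mathbf p(z).$$

These are rational functions with real coefficients. The leading term of $M$ is $-z^2DE^{-1}D$. Hence, for a fixed system, $\mathbf u$ decays like $|z|^{-1}$ at infinity, and $\mathbf p,S$ decay like $|z|^{-2}$. By construction,

$$(zI-L)\mathbf u+D^{-1}V\mathbf p=g.\tag{A.1}$$

On the line $\operatorname{Re}z=\beta$ we have $M=GE^{-1}G^*+V\succeq GE^{-1}G^*\succ0$. With $\mathbf u_0=(zI-L)^{-1}g$, it follows that on this line

$$S=\mathbf u^*E\mathbf u+\mathbf p^*V\mathbf p\preceq\mathbf u_0^*E\mathbf u_0.\tag{A.2}$$

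**Lemma A.5 (Analytic continuation).** If $\operatorname{Re}z_0=\beta$ and $|z-z_0|\le\delta|z_0|$, then $M(z)$ is invertible, and

$$\operatorname{Re}S(z)\succeq0,\qquad\|S(z)\|\le2\operatorname{tr}S(z_0),\qquad\|\mathbf u(z)\|_E^2+\|\mathbf p(z)\|_V^2\le4\operatorname{tr}S(z_0).$$

*Proof.* Write $M_0=M(z_0)$, $G_0=G(z_0)$ and $\|p\|_0=\|p\|_{M_0}$. Then

$$\|p\|_0^2=\|G_0^*p\|_{E^{-1}}^2+\|p\|_V^2,$$

so $|p^*G_0u|\le\|p\|_0\|u\|_E$. Lemma A.4(iii) gives $\|p\|_E^2\le2\|p\|_0\|p\|_E+2\|p\|_0^2$, and hence $\|p\|_E\le3\|p\|_0$.

Since $z_0D=G_0+DL$, Lemma A.4(ii) now yields $|z_0|\,|p^*Du|\le4K\|p\|_0\|u\|_E$. Equivalently,

$$|z_0|\,\|Dp\|_{E^{-1}}\le4K\|p\|_0.\tag{A.3}$$

Put $w=z-z_0$. By (A.3), $\|wDp\|_{E^{-1}}\le0.1\|p\|_0$. Expanding,

$$M(z)-M_0=wDE^{-1}G_0^*-wG_0E^{-1}D-w^2DE^{-1}D.$$

Thus $|p^*(M(z)-M_0)p'|\le0.21\|p\|_0\|p'\|_0$ for all $p,p'$. A Neumann series gives

$$M(z)^{-1}=M_0^{-1/2}(I+\Delta)M_0^{-1/2},\qquad\|\Delta\|\le1/3.$$

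This proves both claims about $S$, and also $\|\mathbf p(z)\|_0^2\le\frac{16}9\operatorname{tr}S(z_0)$. The last claim follows from $\|\mathbf p\|_V\le\|\mathbf p\|_0$ and $\|\mathbf u\|_E=\|(G_0^*-wD)\mathbf p\|_{E^{-1}}\le1.1\|\mathbf p\|_0$. ∎

### A.4 Pulse Decomposition

Write $\hat\chi(z)=\int_{\mathbb R}e^{-zt}\chi(t)\,dt$. The rows of $\mathbf u$ and $\mathbf p$ are strictly proper rational functions without poles on $\operatorname{Re}z=\beta$. By partial fractions, their rows indexed by $x$ are the transforms, on that line, of real functions $\varphi_x$ and $\psi_x$ respectively. Each of these is an exponential polynomial on each half-line, and decays exponentially in both directions after multiplication by $e^{-\beta t}$.

Given $X$, draw *marks* $\tau\in[0,n]$ from a Poisson process with intensity $v(X_t)$, where $v(x)=V_{xx}/\bar\mu(x)$. Draw them independently of all other randomness. Define

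$$r(t)=\varphi_{X_0}(t)-\varphi_{X_n}(t-n)+\sum_\tau\psi_{X_\tau}(t-\tau),\qquad m(t)=g(X_t)\mathbf 1_{[0,n]}(t)-r(t).$$

We call the summands of $r$ *pulses*. For comparison, define

$$m_0(t)=g(X_t)\mathbf 1_{[0,n]}(t)-(e^{tL}g)(X_0)\mathbf 1_{t\ge0}+(e^{(t-n)L}g)(X_n)\mathbf 1_{t>n}.$$

This function vanishes for $t<0$ and satisfies $|m_0|\le2$.

**Lemma A.6.** Let $\operatorname{Re}z=\beta$ and $z_l=z+2\pi\mathrm il$ for $l\in\mathbb Z$. Then $\sum_l\operatorname{tr}S(z_l)\le48T^2$, and

$$\sum_l\mathbb E\,\hat m(z_l)^*\hat m(z_l)\ \preceq\ \sum_lS(z_l)\ \preceq\ \sum_l\mathbb E\,\hat m_0(z_l)^*\hat m_0(z_l)+32\epsilon T^2I.$$

*Proof.* Fix $z$ on the line, and regard $\mathbf u,\mathbf p$ as functions of the state. By (A.1),

$$\begin{aligned}\hat m(z)={}&\Big[e^{-zn}\mathbf u(X_n)-\mathbf u(X_0)-\int_0^ne^{-zt}(L-z)\mathbf u(X_t)\,dt\Big]\\&-\Big[\sum_\tau e^{-z\tau}\mathbf p(X_\tau)-\int_0^ne^{-zt}v(X_t)\mathbf p(X_t)\,dt\Big].\end{aligned}$$

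The brackets are the terminal values of a Dynkin martingale and of a compensated Poisson integral. These have no common jumps, so they are orthogonal. Their quadratic variations give

$$\mathbb E\,\hat m^*\hat m=\mathbf u^*\mathcal E\mathbf u+\mathbf p^*V\mathbf p\preceq S.$$

The same computation with $(\mathbf u_0,0)$ in place of $(\mathbf u,\mathbf p)$ gives $\mathbb E\,\hat m_0^*\hat m_0=\mathbf u_0^*\mathcal E\mathbf u_0$. By (A.2),

$$S\preceq\mathbb E\,\hat m_0^*\hat m_0+\epsilon\sum_x\nu(x)\,\mathbf u_0(x)^*\mathbf u_0(x).$$

If $\chi$ vanishes on negative times and $|\chi|\le2$, Parseval's identity gives

$$\sum_l|\hat\chi(z_l)|^2=\int_0^1\Big|\sum_{j\ge0}e^{-z(j+\theta)}\chi(j+\theta)\Big|^2d\theta\le4(1+1/\beta)^2\le16T^2.$$

Apply this to $m_0$ and to $(e^{tL}g)(x)\mathbf 1_{t\ge0}$, whose transform is $\mathbf u_0(x)$. Since $\nu$ has mass $2$, the remaining claims follow. ∎

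### A.5 The Optimal Filter of the Remainder

Let $\xi(t)=y(t)-g(X_t)$ on $\Lambda\cap[0,n]$, and $\xi(t)=0$ elsewhere on $\Lambda$. Thus $y=r+m+\xi$ on $\Lambda$. Put

$$\bar C=\sum_x\bar\mu(x)\operatorname{Cov}(y\mid x),\qquad\Psi(z)=\sum_{l\in\mathbb Z}S(z+2\pi\mathrm il)+\bar C+\epsilon I.$$

A *filter* is a matrix series $A(z)=\sum_{j\ge0}A_je^{-jz}$ with $\sum_je^{-\beta j}\|A_j\|<\infty$. It acts by $(\chi*A)(t)=\sum_j\chi(t-j)A_j$. Define its cost by

$$\mathcal J(A)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}(A^*\Psi A)(\beta+\mathrm i\omega)\,d\omega.$$

For $\chi\in\{m,m_0\}$ and $z=\beta+\mathrm i\omega$,

$$\mathbb E\sum_{t\in\Lambda}e^{-2\beta t}\big|((\chi+\xi)*A)(t)\big|^2=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}\Big[A^*\Big(\sum_l\mathbb E\,\hat\chi(z_l)^*\hat\chi(z_l)+\bar C\Big)A\Big]d\omega.\tag{A.4}$$

To see this, note that the $\xi(t)$ are independent and centered given the path, the marks and $\Lambda$. They contribute $\sum_je^{-2\beta j}\operatorname{tr}(A_j^*\bar CA_j)$ and no cross term. For the $\chi$ term, averaging over $\Lambda$ turns the sum into an integral over $\mathbb R$. Plancherel's theorem and the periodicity of $A$ then give (A.4).

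Let $A^{\rm obs}=I-e^{-kz}\sum_jW_je^{-jz}$, and let $\mathcal L^{\rm obs}$ be the observer's expected loss in the epoch.

**Lemma A.7.** $\mathcal J(A^{\rm obs})\le\mathcal L^{\rm obs}+O(1)$.

*Proof.* By Lemma A.6 and (A.4),

$$\mathcal J(A^{\rm obs})\le\mathbb E\sum_{t\in\Lambda}e^{-2\beta t}\big|((m_0+\xi)*A^{\rm obs})(t)\big|^2+33\epsilon T^2d(1+B)^2.$$

The last term is $O(1)$. Terms with $t<0$ vanish. Since $|m_0+\xi|\le2$ on $\Lambda$, terms with $t>n$ contribute $O(B^2TN^{-2})=O(1)$.

Let $\mathcal G$ be generated by $U$, the path up to the start of the epoch, and all earlier observations. The observer's offsets and its terms from before the epoch are $\mathcal G$-measurable. On $\Lambda\cap[0,n]$ we have $m_0+\xi=y-\mathbb E[y\mid\mathcal G]$. So if $e(t)$ is the observer's error at such a time,

$$((m_0+\xi)*A^{\rm obs})(t)=e(t)-\mathbb E[e(t)\mid\mathcal G].$$

Its conditional second moment is at most that of $e(t)$. Finally, $e^{-2\beta t}$ is the probability that $t$ lies in the epoch. ∎

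Define

$$\Omega=\{\beta+\eta+\mathrm i\omega:\ |\omega|\le\pi,\ |\eta|\le\delta|\omega|\}.$$

Its right and left boundary curves are $\Gamma_\pm:\omega\mapsto\beta\pm\delta|\omega|+\mathrm i\omega$. For $|\omega|\le\pi$ we have $|\omega|\le|\omega+2\pi l|$. Hence Lemma A.5 applies at every point of $\Omega+2\pi\mathrm i\mathbb Z$, with $z_0$ its horizontal projection onto the line. Together with Lemma A.6, it shows that $\Psi$ is analytic near $\Omega$ and that for $z\in\Omega$,

$$\operatorname{Re}\Psi(z)\succeq\epsilon I,\qquad\|\Psi(z)\|\le\mathrm{poly},\qquad\sum_l\big(\|\mathbf u(z_l)\|_E^2+\|\mathbf p(z_l)\|_V^2\big)\le192T^2.\tag{A.5}$$

**Lemma A.8.** There is a filter $W^\star$ with real coefficients that minimizes $\mathcal J(I-e^{-kz}W)$ over all filters $W$. It continues analytically to $\Omega$, where $\|W^\star\|\le\mathrm{poly}$.

*Proof.* We use matrix spectral factorization (Wiener and Masani, 1957; Gohberg and Krein, 1958). A positive definite matrix function on the circle with absolutely summable Fourier coefficients can be written as $\Phi^*\Phi$, where $\Phi$ and $\Phi^{-1}$ have absolutely summable coefficients supported on the nonnegative integers.

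Apply this to $\Psi$ in the variable $e^{\beta-z}$. Then $\Phi$ and $\Phi^{-1}$ are filters. By (A.5) and the maximum principle, both have norm at most $\mathrm{poly}$ on $\operatorname{Re}z\ge\beta$.

We have $\mathcal J(A)=\sum_je^{-2\beta j}\|(\Phi A)_j\|_F^2$. If $A=I-e^{-kz}W$, the first $k$ coefficients of $\Phi A$ equal those of $\Phi$. The unique minimizer makes all later coefficients zero, so

$$W^\star(z)=e^{kz}I-\Phi(z)^{-1}\sum_{j<k}\Phi_je^{(k-j)z}.\tag{A.6}$$

Its coefficients are real by uniqueness, because $\Psi(\bar z)=\overline{\Psi(z)}$.

To the left of the line, continue $\Phi^{-1}$ by

$$\Phi(z)^{-1}=\Psi(z)^{-1}\Phi(2\beta-\bar z)^*.$$

The right side is analytic and periodic, and agrees with $\Phi^{-1}$ on the line. By (A.5), its norm on the left half of $\Omega$ is at most $\mathrm{poly}$. For $\operatorname{Re}z\le\beta$ we also have $|e^{kz}|\le N$ and $\|\Phi_je^{(k-j)z}\|\le e^{k\beta}\,\mathrm{poly}\le\mathrm{poly}$, since $k\le n$. Thus (A.6) is polynomially bounded on the left half of $\Omega$, including the line. The maximum principle gives the bound to the right. ∎

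Define an ideal predictor, which knows the pulses, by

$$y^\star(t)=(y*W^\star)(t-k)+r(t)-(r*W^\star)(t-k).\tag{A.7}$$

With $A^\star=I-e^{-kz}W^\star$, its error is $y-y^\star=(m+\xi)*A^\star$. By (A.4) and Lemmas A.6–A.8,

$$\mathbb E\sum_{t\text{ in the epoch}}|y^\star(t)-y(t)|^2\le\mathcal J(A^\star)\le\mathcal J(A^{\rm obs})\le\mathcal L^{\rm obs}+O(1).\tag{A.8}$$

### A.6 Matching the Ideal Predictor

*Proof of Proposition A.3.* We show that between marks, (A.7) is almost a linear function of one expert's features.

**Contour formulas.** The integral of a $2\pi\mathrm i$-periodic analytic function over one period of the line can be moved to $\Gamma_\pm$, because the horizontal pieces cancel. In particular,

$$W_j^\star=\frac1{2\pi\mathrm i}\int_{\Gamma_-}e^{zj}W^\star(z)\,dz.\tag{A.9}$$

For a pulse shape $\chi$ and $\theta\notin\mathbb Z$, define on the line

$$\chi^\flat(z,\theta)=\sum_{j\in\mathbb Z}\chi(\theta+j)e^{-z(\theta+j)}.$$

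This is $1$-periodic in $\theta$. Summing the exponential polynomials shows that it extends meromorphically in $z$, with poles only at translates of the poles of $\hat\chi$ by $2\pi\mathrm i\mathbb Z$. None of these lies in $\Omega$. Its Fourier coefficients in $\theta$ are $\hat\chi(z_l)$, first on the line and then by analytic continuation. Therefore

$$\int_0^1|\chi^\flat(z,\theta)|^2d\theta=\sum_l|\hat\chi(z_l)|^2\qquad(z\in\Omega).\tag{A.10}$$

For $F\in\{I,W^\star\}$ and $\theta\notin\mathbb Z$, the function $e^{z\theta}\chi^\flat(z,\theta)F(z)$ is periodic in $z$. Extracting its constant coefficient gives, for either contour,

$$(\chi*F)(\theta)=\frac1{2\pi\mathrm i}\int_{\Gamma_\pm}e^{z\theta}\chi^\flat(z,\theta)F(z)\,dz.\tag{A.11}$$

**Size of the pulses.** Summing over all pulses $\chi(\cdot-\tau)$, including those at $0$ and $n$, put

$$Z=\sum_{\rm pulses}\int_{\Gamma_+\cup\Gamma_-}|\chi^\flat(z,t-\tau)|\,|dz|.$$

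This does not depend on the choice of $t\in\Lambda$. The expected number of marks made in state $x$ is at most $e^{2\beta n}V_{xx}=N^2V_{xx}$. Average first over $\Lambda$ using (A.10), and then apply Cauchy–Schwarz over the states. For each $z$, the expected sum of the integrands is at most

$$\Big(2\epsilon^{-1}\sum_l\|\mathbf u(z_l)\|_E^2\Big)^{1/2}+N^2\Big(\operatorname{tr}V\sum_l\|\mathbf p(z_l)\|_V^2\Big)^{1/2}.$$

By (A.5) and $\operatorname{tr}V\le2+T^2$, we get $\mathbb EZ\le\mathrm{poly}$. So $Z\le\mathrm{poly}$ outside an event of probability $1/N$. That event adds $O(1)$ to the learner's expected loss. We now work on its complement.

**Cells.** Cut the sampling times of the epoch at time $k$, and at times $\tau$ and $\tau+k$ for each mark $\tau$ in the epoch. Call the pieces *cells*. The expected number of marks in the epoch is $\int_0^ne^{-2\beta t}\mu_t(v)\,dt=\operatorname{tr}V$. The expected number of cells is therefore at most $2+2\operatorname{tr}V$.

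Fix a cell with first and last times $t_0,t_1$. Each pulse term in (A.7) has the form $\pm(\chi*F)(t-\tau')$, where almost surely $\tau'<t_0$ or $\tau'>t_1$.

- If $\tau'<t_0$, use $\Gamma_-$ in (A.11) and write $e^{z(t-\tau')}=e^{z(t_0-\tau')}e^{z(t-t_0)}$. The first factor has modulus at most $N$, and $\gamma=-z$ is admissible.
- If $\tau'>t_1$, use $\Gamma_+$ and write $e^{z(t-\tau')}=e^{z(t_1-\tau')}e^{-z(t_1-t)}$. The first factor has modulus at most $1$, and $\gamma=z$ is admissible.

On the cell, the pulse terms are thus a mixture of admissible exponentials in $t-t_0$ and in $t_1-t$, with total weight at most $\mathrm{poly}$. By (A.9), the sequence $W_j^\star$ is such a mixture in $j$.

**Approximation.** Let $n'=|\Lambda\cap[0,n]|\le n+1$, so that the first round of the epoch has index $t_*=T-n'$. Take the expert with this $t_*$ that is awake exactly on the cell, with

$$h=\min\{n',\lceil C_1K\ell^2\rceil\}.$$

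Replace each exponential by its orthogonal projection onto the first $h$ filters of length $n'$, and take real parts. This produces a predictor $a_t^e\Theta$.

The filters are orthonormal and each exponential has norm at most $\mathrm{poly}$. Hence $\|\Theta\|_F$ and $|y^\star(t)|$ are at most $\mathrm{poly}$, with exponents independent of $C_1$. Fix $C_0$ so that $\|\Theta\|_F^2\le N^{C_0}$. By Lemma A.2, a large enough absolute $C_1$ makes the squared losses of $a_t^e\Theta$ and $y^\star(t)$ differ by at most $1/T$ in every round.

Apply Lemma A.1 on each cell, take expectations, and use (A.8). The learner's expected loss in the epoch is at most

$$\mathcal L^{\rm obs}+O\big(kdK\ell^3(1+\operatorname{tr}V)\big).$$

The integral in Lemma A.4(i) is the expected entropy production in the epoch. This proves the proposition. ∎

## Appendix B: Proof of Lemma A.2

We use two published facts.

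- The $j$-th eigenvalue of $Z_n$ is at most $C\exp(-cj/\log(2n))$ (Hazan et al., 2017, Lemma E.2).
- If $F$ is analytic in the unit disk, $|F|\le1$, and $|F|\le\eta\le1$ on $[0,1)$, then $|F(x)|\le\eta^{\frac2\pi\arcsin\frac{1-|x|}{1+|x|}}$. This is the Beurling–Nevanlinna theorem (Ransford, 1995, §4.5).

Let $e\in\mathbb C^n$ be a unit vector orthogonal to the first $h$ filters, and put $P(\alpha)=\sum_j\bar e_j\alpha^j$. It suffices to bound $|P(e^{-\gamma})|$.

The polynomial $Q=(1-\alpha)P$ has degree at most $n$, and $\int_0^1|Q|^2=e^*Z_ne$. On $[0,1]$, expansion in Legendre polynomials gives $\sup|Q|\le(n+1)\|Q\|_{L^2}$. Markov's polynomial inequality gives $\sup|Q'|\le2n^2\sup|Q|$. Since $Q(1)=0$,

$$\sup_{[0,1]}|P|\le\sup_{[0,1]}|Q'|\le\eta:=Cn^3\exp(-ch/\log(2n)).$$

The function $F(w)=P(e^{2\beta(1-w)})$ is bounded by $H=\sqrt n\,e^{2\beta n}\ge1$ on the right half-plane, and by $\eta$ on $[1,\infty)$. We need its value at $w_0=1+\gamma/(2\beta)$. Admissibility gives $\operatorname{Re}w_0\ge\frac12+\delta|\operatorname{Im}w_0|$.

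Let $R=\max\{1,|w_0|\}$. The map $w\mapsto(w-R)/(w+R)$ sends the half-plane to the disk and $[R,\infty)$ to $[0,1)$. The image $x$ of $w_0$ satisfies

$$1-|x|^2=\frac{4R\operatorname{Re}w_0}{|w_0+R|^2}\ge\frac{\operatorname{Re}w_0}{R}\ge\frac\delta2.$$

So $(1-|x|)/(1+|x|)\ge\delta/8$. Applying the second fact to $F/H$ gives $|F(w_0)|\le H\min\{1,\eta\}^{\delta/(4\pi)}$, which proves the lemma. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 4.2

Decreasing $\Sigma$ if necessary, assume $4\le\Sigma\le(T/k)^2$. Set

$$a=\Sigma/T,\qquad w=\lceil100\sqrt\Sigma\rceil,\qquad R=w\lceil\sqrt\Sigma\rceil,\qquad\alpha^2=\frac{ak}{600w},\qquad\gamma=1-e^{-1}.$$

Then $ak\le\sqrt\Sigma$ and $\alpha\le1/100$.

**The system.** Divide $\mathbb Z/R\mathbb Z$ into blocks of $w$ consecutive sites. Give the blocks independent uniform signs, and write $\xi(p)$ for the sign at site $p$. The hidden state consists of a position $P_s$ and a spin $Y_s\in\{\pm1\}$.

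The position jumps right at rate $2a$ and left at rate $a$. At rate $1/k$, the spin is refreshed to a new sign with mean $\alpha\xi(P_s)$. The sensor reports the spin. Run the process from time $-\infty$, so that it is stationary and $P_0$ is uniform.

**Entropy production.** In stationarity, $\sigma=\sum_{x\ne x'}j(x,x')\log\frac{q(x,x')}{q(x',x)}$. Position jumps contribute $a\log2$. Spin flips contribute

$$\frac1{2k}\log\frac{1+\alpha}{1-\alpha}\ \mathbb E[\alpha-\xi(P_0)Y_0]\le\frac{3\alpha^2}k,$$

because the mean spin given the position path has modulus at most $\alpha$. Thus $\sigma T\le aT=\Sigma$ for every choice of signs.

**The observer.** Fix $t\ge k$ and put $\theta=t+U$. Condition on the signs, $U$, the position path, and the spin history up to time $\theta-k$. The conditional mean of $y_t$ is $e^{-1}y_{t-k}+\alpha\eta_t$, where

$$\eta_t=\int_{\theta-k}^{\theta}k^{-1}e^{-(\theta-s)/k}\,\xi(P_s)\,ds.$$

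Write a prediction as $e^{-1}y_{t-k}+\alpha c_t$. Its expected loss is $\alpha^2\mathbb E(c_t-\eta_t)^2$ plus a term common to all predictors.

The observer takes $c_t=\gamma\xi_t^*$, where $\xi_t^*=\xi(P_0+\lfloor at\rfloor)$. For $t<k$ it predicts $\mathbb E[y_t\mid X_0,U]$, which is at least as good as any guess made without data.

The displacement $\Delta_s\in\mathbb Z$ of the walk has mean $as$ and variance $3as$. For $s\in[\theta-k,\theta]$,

$$\mathbb E|\Delta_s-\lfloor at\rfloor|\le\sqrt{3\Sigma}+ak+1\le4\sqrt\Sigma.$$

The start $P_0$ is uniform and independent of $\Delta$. So $P_s$ and $P_0+\lfloor at\rfloor$ lie in different blocks with probability at most $4\sqrt\Sigma/w\le1/25$. Averaging also over the signs,

$$\|\eta_t-\gamma\xi_t^*\|_{L^2}\le\gamma\sqrt{2/25}\le0.29\gamma.\tag{C.1}$$

**The learner.** Reveal $U$, the position path and all refresh times. Also reveal the outcomes of the refreshes in $[0,T]$ and of the last refresh before time $0$. This information determines all observations. Let $n_t$ count the revealed outcomes generated in the block of $P_0+\lfloor at\rfloor$.

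The walk $\Delta$ spends expected time at most $1/a$ at each integer. Since $R\ge100\Sigma$, Chebyshev's inequality gives $\Pr(|\Delta_s|\ge R/2)\le1/\Sigma$ for $s\le T$. The expected time in the block is therefore at most $w/a+T/\Sigma\le2w/a$. Hence

$$\mathbb En_t\le1+\frac{2w}{ak}\le\frac{3w}{ak}.$$

Given the path and the refresh times, each of these outcomes carries at most $\alpha^2$ nats about $\xi_t^*$, and the other outcomes carry none. By Pinsker's inequality, the posterior mean of $\xi_t^*$ has second moment at most $2\alpha^2\mathbb En_t\le1/100$.

Every learner thus has $\|c_t-\gamma\xi_t^*\|_{L^2}\ge0.99\gamma$. By (C.1), $\|c_t-\eta_t\|_{L^2}\ge0.7\gamma$. Averaged over the signs, its regret is at least

$$(T-k)\,\alpha^2\gamma^2(0.7^2-0.29^2)=\Omega(k\sqrt\Sigma).$$

Some fixed choice of signs achieves at least this average. ∎

### C.2 Nonlinear Comparators

**Proposition C.1.** Let $k=d=1$ and $T\ge3$. For every algorithm there is a system with $\Sigma=0$ on which its expected loss exceeds that of $\mathbb E[y_t\mid y_0,\dots,y_{t-1}]$ by $\Omega(T)$.

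*Proof.* Take the state space $\{1,\dots,2T\}\times\{0,1\}$ with the uniform initial law. At rate $1$, flip the second coordinate, sending $x$ to its partner $\bar x$. At rate $1$, resample the state uniformly. The rates are symmetric, so $\Sigma=0$.

Let the sensor report $\xi_x/2+\iota(x)$. Here the $\xi_x$ are independent uniform signs, and $\iota$ is a fixed injection into $[0,1/4]$. The observation determines the state. If the state in round $t-1$ is $x$, the optimal prediction of $y_t$ contains $\xi_{\bar x}$ with coefficient at least $c=e^{-1}(1-e^{-2})/4$.

For $t\ge2$, with probability at least $(1-e^{-1})/2$, resampling between rounds $t-2$ and $t-1$ leads to a pair not observed before. On this event $\xi_{\bar x}$ is independent of the data and of the other signs. The learner's expected excess loss is then at least $c^2$. Sum over $t$ and fix the signs. ∎

## Appendix D: General State Spaces

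*Proof of Corollary 4.3.* Assume $\Sigma<\infty$, so the initial law has a density $f_0$ with respect to $\varrho$. Let $\mathsf P_s$ be the semigroup. Choose increasing finite partitions that generate the $\sigma$-field. Let $\Pi_j$ be conditional expectation on the $j$-th partition under $\varrho$, and discard null cells.

For $\eta>0$, the operator

$$L_{\eta,j}=\eta^{-1}\Pi_j(\mathsf P_\eta-I)\Pi_j$$

generates a finite chain on the cells. Its rates are $q(a,a')=\eta^{-1}\Pr_\varrho(X_\eta\in a'\mid X_0\in a)$. Give this chain the initial density $\Pi_jf_0$ and the cell-averaged sensor.

In case (a), the chain is reversible, so its entropy production is at most $\mathrm{KL}(\mu_0\|\varrho)$ by data processing. In case (b), it is stationary, and data processing bounds its entropy production rate by

$$\eta^{-1}\mathrm{KL}\big(\mathrm{Law}(X_0,X_\eta)\,\|\,\mathrm{Law}(X_\eta,X_0)\big).$$

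As $j\to\infty$, $e^{sL_{\eta,j}}$ converges strongly to $e^{s(\mathsf P_\eta-I)/\eta}$. As $\eta\downarrow0$, the latter converges strongly to $\mathsf P_s$, by Hille's exponential formula. In case (b), take $\eta$ along a sequence attaining the lower limit that defines $\sigma$.

Fix $U$. The expectation of a product of continuous functions of the observations is obtained by alternating semigroup operators with multiplication by uniformly bounded functions. These functions converge in $L^2(\varrho)$, and $\Pi_jf_0\to f_0$ in $L^1(\varrho)$. Hence the joint law of the observations and of the initial cell, in any fixed one of the partitions, converges weakly.

The loss of Algorithm 1 is bounded and continuous in the observations. The same holds for an observer whose offsets are bounded and depend on $X_0$ only through a fixed partition. For these observers, Theorem 4.1 passes to the limit, using dominated convergence in $U$.

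Finally, an observer with finite expected loss has square-integrable offsets. These are $L^2$ limits of offsets of the preceding kind, which completes the proof. ∎
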